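# How Well One Component of the Efficiency Graph Approximates All Efficient Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The efficient spanning trees of a graph need not be connected by edge exchanges. Ehrgott and Klamroth, who proved this, inferred from experiments that a neighbourhood search from the extremal efficient trees still gives a good approximation. We study the worst case for nonnegative costs and exchanges of at most $k$ edges. For two criteria, the worst approximation factor of the component containing the extremal trees is $1+\Theta(1/k)$. An example gives the lower bound $1+1/(6k+4)$. Conversely, for $0<\varepsilon\le1$ every tree is $(1+\varepsilon)$-approximated by an *exactly efficient* tree within $O(1/\varepsilon)$ exchanges of an extremal one. For any fixed number of criteria, $O(\varepsilon^{-1}\log(2/\varepsilon))$ exchanges suffice. For two nonnegative integer criteria and fixed $\varepsilon$, we also compute in polynomial time a $(1+\varepsilon)$-approximation consisting of efficient trees only. The upper bounds and the algorithm extend to all matroids.

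## 1 Introduction and General Results

We consider problems of the form

$$\min\ c(B)=\sum_{e\in B}c(e)\qquad\text{s.t. } B \text{ is a basis of } M,$$

where $M$ is a matroid of rank $r\ge1$ on a set $E$ of $m$ elements, $Q\ge2$ and $c:E\to\mathbb R^Q_+$. Spanning trees are the main example. The closure operator of $M$ is denoted by cl. Inequalities between vectors are componentwise.

A basis $B'$ *dominates* $B$ if $c(B')\le c(B)$ and $c(B')\ne c(B)$. An undominated basis is *efficient*. A basis $B$ is *weakly efficient* if no basis is strictly better in every criterion. It is *extremal*, or supported, if it minimizes $\lambda\cdot c$ for some $\lambda>0$. Finally, $B$ *$\alpha$-approximates* $B^*$ if $c(B)\le\alpha\,c(B^*)$.

**Definition 1** *The nodes of the efficiency graph $\mathcal{EG}_k$ are the efficient bases. Distinct nodes $A,B$ are adjacent if $|B\setminus A|\le k$. The set of nodes that can be reached from an extremal basis is denoted by $\mathcal C_k$.*

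Ehrgott [3] showed that the extremal bases are connected by single exchanges, so $\mathcal C_k$ is one component. It is the part of the efficient set that a neighbourhood search from the extremal bases, in the manner of [1, 9], is certain to find.

Ehrgott and Klamroth [4] showed that $\mathcal{EG}_1$ can have other components. Further negative results are given in [6], and a positive result for two criteria, one of them binary, in [7]. The conclusion of [4] is nevertheless optimistic: experiments suggest that the search approximates the efficient set well. We ask how far this can be turned into a theorem.

For positive objective values, the extremal solutions alone give the factor $Q$, and in general nothing better [2]. Approximation schemes for spanning trees are also known [10, 11], but they may return dominated trees. They therefore give no information about $\mathcal C_k$. A dominated tree is not a node of the efficiency graph, and the efficient trees dominating it may lie in other components. The proximity theorems of [5] concern exact cost vectors, but their bounds grow with the size of the integer weights.

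Section 2.1 contains the lower bound. Section 2.3 matches it up to a constant for two criteria, and Section 2.5 matches it up to a logarithm for every fixed $Q$. These bounds depend neither on $m$ nor on the size of the costs. Section 2.4 gives an approximation scheme for two criteria that returns only efficient bases. We know of no earlier polynomial-time scheme for spanning trees with this property.

For the upper bounds we lower a convex set until its interior contains no cost vector of a basis. A basis on its boundary is then weakly efficient. The main work is to shape the set so that such a basis must also be close to an extremal one. The shape minimizes a functional modelled on the perimeter-minus-volume functionals used for Cheeger sets.

## 2 Spanning Tree and Matroid Problems

### 2.1 An Example with a Gap

**Theorem 1** *Let $k\ge1$ and $0\le\varepsilon<1/(6k+4)$. There is a graph with two nonnegative criteria and an efficient spanning tree that no tree in $\mathcal C_k$ $(1+\varepsilon)$-approximates. Moreover, every tree within $k$ exchanges of an extremal tree is extremal or dominated by an extremal tree.*

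The graph is a chain of bundles, like the counterexample of [4].

**Example 1** Put $L=6k^2+3k$. Join $2k+1$ bundles of parallel edges in series, so that a spanning tree chooses one edge from each bundle. The edges of the first bundle have the labels

$$0,1,\dots,3k,\qquad L-k,\qquad L+2k,\ L+2k+1,\dots,L+5k,$$

and the edge labelled $L-k$ is *marked*. Every other bundle has three edges, labelled $0,1,3k$, and there the edge labelled $1$ is marked.

An edge with label $i$, in a bundle with largest label $i_{\max}$, costs $(i,i_{\max}-i)$. A marked edge costs an additional $(0,\pi)$, where $0<\pi<1/(2k+1)$.

**Proof of Theorem 1:**
A tree with label sum $s$ and $p$ marked edges costs $(s,\,2L+2k-s+\pi p)$. The label sums of the unmarked trees are exactly the integers in $[0,L]\cup[L+2k,2L+2k]$. These trees minimize the sum of the two criteria and attain both extreme values of $s$. Hence they are exactly the extremal trees.

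A tree with $L<s<L+2k$ must use the label $L-k$, no label $3k$, and more than $k$ labels $1$. A tree within $k$ exchanges of an extremal tree has at most $k$ marked edges, so it has the same label sum as some unmarked tree. If it has a marked edge, that unmarked tree dominates it. Thus $\mathcal C_k$ consists of the unmarked trees.

The tree $T^*$ of all marked edges is the only tree with $s=L+k$. It is efficient because $(2k+1)\pi<1$. Every unmarked tree costs at least $L+2k$ in some criterion, whereas $c(T^*)\to(L+k,L+k)$ as $\pi\to0$. Finally, $(L+2k)/(L+k)=1+1/(6k+4)$. □

Subdividing each edge by a new edge of cost zero gives a simple graph with the same efficiency graph. Adding zero criteria extends the bound to all $Q$.

### 2.2 Two Auxiliary Results

**Definition 2** *An element $e$ is tied for $\lambda$ if $\lambda\cdot c(e)=\lambda\cdot c(f)$ for some $f\ne e$. The costs are standard if the vectors $c(e)$ are positive, rational and distinct, and at most $2Q-2$ elements are tied for any $\lambda\ne0$.*

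Standard costs are dense among nonnegative costs. Indeed, $2Q-1$ tied elements give a forest of $Q$ pairs whose cost differences are orthogonal to $\lambda$. The determinant of these differences then vanishes, and it is a nonzero polynomial in the costs. Note also that the condition on ties is invariant under invertible linear maps.

**Lemma 1** *Fix $M,Q,k,\varepsilon$. Suppose that for all standard costs and every basis $B^*$ there are a weakly efficient basis $B$ and a basis $A$, minimizing $\lambda\cdot c$ for some nonzero $\lambda\ge0$, such that*

$$c(B)\le(1+\varepsilon)c(B^*),\qquad |B\setminus A|\le k.$$

*Then the same holds for all nonnegative costs, with $B$ efficient and $A$ extremal. In particular, $B\in\mathcal C_k$.*

**Proof:**
Approximate $c$ by standard costs. Along a subsequence the pair $(A,B)$ is constant and the normalized vectors $\lambda$ converge. Weak efficiency is preserved in the limit, so the hypothesis holds for all nonnegative costs.

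Apply it to $c^\delta_q=c_q+\delta\sum_jc_j$ with $\delta>0$. A weakly efficient basis for $c^\delta$ is efficient for $c$. A minimizer of $\lambda\cdot c^\delta$ is extremal for $c$. Let $\delta\to0$ along a sequence on which $(A,B)$ is constant. □

**Definition 3** *A template is a polyhedron $P=\operatorname{conv}V-\mathbb R^Q_+$ with $V$ finite and nonempty. For a vertex $v$ of a polyhedron $P$ put*

$$Z_P(v)=\bigl\{e\in E:\ e\notin\operatorname{cl}\{f\ne e:\ v+c(f)-c(e)\in P\}\bigr\}.$$

**Lemma 2** *Let the costs be standard, $P$ a template and $R=QP+\mathbb B$, where $\mathbb B$ is a closed Euclidean ball of positive radius. Let $p$ be a boundary point of $R$ with outer normal $\lambda$. Then some vertex $v$ of $P$ maximizes $\lambda$ over $P$ and has the following property. If an element $e$ of a basis $B$ is not tied for $\lambda$, and*

$$p+c(f)-c(e)\notin\operatorname{int}R\quad\text{whenever } B-e+f \text{ is a basis},\tag{1}$$

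*then $e\in Z_P(v)$. Condition (1) always holds if $B$ minimizes $\lambda\cdot c$.*

**Proof:**
Write $p=Qp_0+b$, where $p_0\in P$ and $b\in\mathbb B$ both maximize $\lambda$. Apply Carathéodory's theorem in the face of $P$ that maximizes $\lambda$. It shows that $p_0$ is a convex combination of at most $Q$ vertices of this face, plus a nonpositive vector. Some vertex $v$ has coefficient at least $1/Q$, so $Qp_0-v\in(Q-1)P$.

Suppose that $e\in B$ is not tied and $e\notin Z_P(v)$. The set that spans $e$ in Definition 3 cannot lie in $\operatorname{cl}(B-e)$. Hence there is $f\neq e$ such that $B-e+f$ is a basis and $d=c(f)-c(e)$ satisfies $v+d\in P$. Then $\lambda\cdot d<0$ and $Qp_0+d\in QP$, so $p+d\in R$.

If $p+d$ were a boundary point, both $Qp_0+d$ and $b$ would maximize its normal. The point $b$ forces this normal to be a positive multiple of $\lambda$, which contradicts $\lambda\cdot d<0$. So (1) fails.

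The last assertion holds because $p+d\in\operatorname{int}R$ implies $\lambda\cdot d<0$. □

We will use Lemma 2 to place almost all of $A\cup B$ in $Z_P(v)$. Since $|A\cup B|=r+|B\setminus A|$, we need templates for which $Z_P(v)$ is not much larger than a basis.

### 2.3 Two Criteria

Write $c=(x,y)$. We say that the direction $(1,-\sigma)$ has *steepness* $\sigma$.

**Lemma 3** *Let $Q=2$, let the costs be standard, and let the basis $A_0$ minimize $y$. Let $u>0$ be rational and $\kappa\ge1$ an integer with $x(A_0)\le\kappa u$. Then there is a template $P$ whose vertices lie in a vertical strip of width $6u$ and satisfy $|Z_P(v)|\le r+\kappa$. It can be computed in polynomial time with an independence oracle.*

**Proof:**
*Step 1: A convex program.* Put $W=2u$, $\delta=u/(13m^3)$ and $\eta=4m\delta$. Let $\Sigma$ consist of $0$ and the finite positive steepnesses of the differences $c(f)-c(e)$. Put $S=1+\max\Sigma$.

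Let $\mathcal H$ be the set of convex $S$-Lipschitz functions $\varphi$ on $(-\infty,W]$ that vanish on $(-\infty,0]$. Throughout, $\xi$ ranges over the multiples of $\delta$ that are at most $W$. Give the elements of $E_\xi=\{e:x(e)+\xi\le W\}$ the weights $y(e)+\varphi(x(e)+\xi)$. Let $\operatorname{opt}_\xi(\varphi)$ be the minimum weight of a basis of the restriction $M|E_\xi$. Define

$$J(\varphi)=(r+\kappa)\sum_\xi\varphi(\xi)-\sum_\xi\bigl(\operatorname{opt}_\xi(\varphi)-\operatorname{opt}_\xi(0)\bigr).$$

Only $O(m^4)$ terms can be nonzero. They depend only on the values of $\varphi$ on the set $X$ of points $\xi$ and $x(e)+\xi$ in $[0,W]$.

These values range over an explicit polytope. On it $J$ is convex and piecewise linear, and the greedy algorithm supplies values and subgradients. The ellipsoid method therefore finds an exact minimizer in polynomial time [8]. Fix a minimizer $\varphi$ that is linear between consecutive points of $X$.

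*Step 2: The minimizer vanishes on a long interval.* Let $a$ be the largest zero of $\varphi$. We claim that

$$W-a\le u+m\delta,\qquad\text{and hence}\qquad a\ge\eta.\tag{2}$$

Assume $a<W$. For small $s>0$, the function $\varphi^-=\max(\varphi-s,0)\in\mathcal H$ equals $\varphi-s$ at all points of $X$ to the right of $a$.

For each $\xi$ run the greedy algorithm with the weights given by $\varphi^-$. Break ties in favour of the elements $e\in A_0$ with $x(e)+\xi\le a$. Such an $e$ has weight $y(e)$. Every element of smaller weight has a smaller $y$-value and so lies in $\operatorname{cl}(A_0-e)$. Hence all these elements are chosen. As at most $r$ elements are chosen in total,

$$\operatorname{opt}_\xi(\varphi)-\operatorname{opt}_\xi(\varphi^-)\le s\,|\{e\in A_0:x(e)+\xi>a\}|.$$

Let $n\ge(W-a)/\delta$ be the number of $\xi$ in $(a,W]$. Summing over $\xi$ and using $J(\varphi^-)\ge J(\varphi)$ gives

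$$(r+\kappa)n\le rn+x(A_0)/\delta+r.$$

This proves (2).

*Step 3: The template.* Let $\mathcal T$ consist of $\Sigma$ and the midpoints between consecutive members of $\Sigma$. Then $|\mathcal T|\le m^2$. Call the components of $(0,\infty)\setminus\mathcal T$ *cells*. Each cell has exactly one endpoint in $\Sigma$.

For a cell $H$, let $\ell(H)$ be the length of the set on which $\varphi'\in H$. For $\tau\in\mathcal T$ put $\gamma_\tau=2\eta+2\sum_H\ell(H)$, where the sum is over the cells with endpoint $\tau$. Define

$$P_0=\{(t,s):t\le W,\ s\le-\varphi(t)\},\qquad Y=\sum_{\tau\in\mathcal T}[0,\gamma_\tau]\,(1,-\tau),\qquad P=P_0+Y.$$

By (2), the vertices of $P$ lie in a strip of width at most $5(u+m\delta)+2\eta m^2\le6u$.

Fix a vertex $v$. It has a normal $(\sigma_0,1)$, where $\sigma_0$ lies in a cell $H$ and is not a slope of $\varphi$. Write $v=v_0+v_1$, where $v_0=(t_0,-\varphi(t_0))\in P_0$ and $v_1\in Y$ both maximize this normal. Let $\bar\sigma$ be the endpoint of $H$ in $\Sigma$.

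Let $D(\sigma)$ be the set of differences $d=(d_x,d_y)=c(f)-c(e)$ that can be written as

$$d=\theta(1,-\sigma)+d',\qquad v_0+d'\in P_0,\qquad \theta\text{ between }0\text{ and }d_x,\qquad|\theta|\le\eta+\ell(H).\tag{3}$$

There are finitely many differences and $P_0$ is closed. Hence $D(\sigma)\subseteq D(\bar\sigma)$ for all $\sigma$ close to $\bar\sigma$. Fix such a $\sigma\in H$ that is smaller than $S$ and is not a slope of $\varphi$.

*Step 4: Cutting off a cap.* The function $\varphi(t)-\sigma t$ has a unique minimizer. This minimizer is at least $a$ and lies within $\ell(H)$ of $t_0$. Choose $h$ such that the interval $I=\{t\le W:\varphi(t)\le h+\sigma t\}$ has length $\eta$. By (2) we have $I\subseteq[0,W]$, so $\varphi^+(t)=\max(\varphi(t),h+\sigma t)$ belongs to $\mathcal H$.

Put $\Delta=\varphi^+-\varphi$, extended by zero beyond $W$. Let $F_\xi$ attain $\operatorname{opt}_\xi(\varphi^+)$, and set

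$$Z=\{e:\ e\in F_\xi\text{ whenever }x(e)+\xi\in I\}.$$

From $J(\varphi^+)\ge J(\varphi)$ we obtain

$$(r+\kappa)\sum_\xi\Delta(\xi)\ \ge\ \sum_\xi\sum_{e\in F_\xi}\Delta(x(e)+\xi)\ \ge\ \sum_{e\in Z}\sum_\xi\Delta(x(e)+\xi).$$

The function $\Delta$ is concave on $I$ and zero elsewhere. Thus $\int\Delta\ge\frac\eta2\max\Delta>0$, and every Riemann sum of mesh $\delta$ is within $\delta\max\Delta$ of $\int\Delta$. If $|Z|>r+\kappa$, it follows that

$$\eta/2\le\delta\,(|Z|+r+\kappa)<2m\delta,$$

which contradicts the choice of $\eta$. So $|Z|\le r+\kappa$.

*Step 5: $Z_P(v)\subseteq Z$.* Let $e\notin Z$. Choose $\xi$ with $t=x(e)+\xi\in I$ and $e\notin F_\xi$. Then $e$ is spanned by the elements $f\in F_\xi$ of no greater weight. For each of them, $d=c(f)-c(e)$ satisfies

$$t+d_x\le W,\qquad d_y+\varphi^+(t+d_x)-\varphi^+(t)\le0.\tag{4}$$

It suffices to show that $v+d\in P$.

Let $I'$ be the smallest interval containing $I$ and $t_0$. Let $t+\theta$ be the point of $I'$ nearest to $t+d_x$. Since $\sigma$ is a subgradient of $\varphi^+$ at $t$,

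$$d_y+\sigma d_x\le0\qquad\text{and}\qquad\varphi^+(t+\theta)-\varphi^+(t)\ge\sigma\theta.$$

Outside $I'$ we have $\varphi^+=\varphi$. Convexity therefore gives

$$\varphi^+(t+d_x)-\varphi^+(t+\theta)\ge\varphi(t_0+d_x-\theta)-\varphi(t_0),$$

where $t_0+d_x-\theta\le W$. Together with (4), this shows that $d\in D(\sigma)$. Hence $d$ also has a representation (3) with $\bar\sigma$ in place of $\sigma$. From now on $\theta$ and $d'$ refer to that representation.

If $d_x=0$, then $d=d'$ and we are done. Otherwise let $\sigma_d$ be the steepness of $d$.

- If $d_x>0$, then $\sigma_d\ge\sigma$. So $H$ is bounded, and we let $\tau$ be its upper endpoint.
- If $d_x<0$, then $\sigma_d\le\sigma$, and we let $\tau$ be the lower endpoint of $H$.

Either $\tau=\bar\sigma$, or $\tau$ is the midpoint between $\bar\sigma$ and a neighbouring member of $\Sigma$, with $\sigma_d$ at or beyond that member. In both cases $\tau=(1-\zeta)\bar\sigma+\zeta\sigma_d$ for some $\zeta\in[0,\frac12]$. With $\beta=\theta/(1-\zeta)$, equation (3) becomes

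$$(1+\zeta\beta/d_x)\,d=\beta(1,-\tau)+d'.$$

Here $|\beta|\le\gamma_\tau$ and $\beta d_x\ge0$. The coefficient of $(1,-\tau)$ in $v_1$ is $0$ if $\tau>\sigma_0$ and $\gamma_\tau$ if $\tau<\sigma_0$. Hence $v_1+\beta(1,-\tau)\in Y$, and so $v+(1+\zeta\beta/d_x)d\in P$. The factor in front of $d$ is at least $1$, so $v+d\in P$ by convexity. □

Extremal bases can be far more expensive in one criterion than the basis to be approximated. We therefore join templates built on different scales.

**Theorem 2** *Let $Q=2$, let the costs be nonnegative and let $0<\varepsilon\le1$. Every basis is $(1+\varepsilon)$-approximated by an efficient basis within $176/\varepsilon$ exchanges of an extremal basis. In particular, $\mathcal C_k$ achieves the factor $1+176/k$ for $k\ge176$.*

**Proof:**
We verify the hypothesis of Lemma 1. Let the costs be standard and let $c(B^*)\le(x^*,y^*)$ with $x^*$ rational. Put $\kappa=\lceil57/\varepsilon\rceil$.

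*The scales.* Let $K$ be the convex hull of the cost vectors of all bases. The function $g(t)=\min\{y:(x,y)\in K,\ x\le t\}$ is convex, nonincreasing and nonnegative, and $g(x^*)\le y^*$. For $j\ge0$ define, using right derivatives,

$$X_j=2^{j+1}x^*,\qquad u_j=X_j/\kappa,\qquad\sigma_j=-g'(X_j).$$

Let $N$ be the first index with $\sigma_N=0$, and put $\sigma_{-1}=\infty$. Convexity gives $\sigma_jX_j/2\le g(X_j/2)-g(X_j)$. Summing,

$$\sum_{j\ge0}\sigma_jX_j\le2y^*.\tag{5}$$

Since $-\sigma_j$ is a subgradient of $g$ at $X_j$, a point of $K$ attaining $g(X_j)$ minimizes $y+\sigma_jx$. Hence some basis $A_j$ minimizing $y+\sigma_jx$ has $x(A_j)\le X_j$. Every minimizer of $y+\sigma x$ with $\sigma>\sigma_j$, and every minimizer of $x$, has first cost at most $x(A_j)$.

*The template.* For $0\le j\le N$ apply Lemma 3 to the costs $(x,y+\sigma_jx)$, with $A_j$, $u_j$ and $\kappa$. Transform the result back to the coordinates $(x,y)$. This gives a polygon $P_j$ with $|Z_{P_j}(\cdot)|\le r+\kappa$ at every vertex. From left to right, its boundary consists of a ray of steepness $\sigma_j$, steeper edges of total width at most $6u_j$, and a vertical ray.

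Form a chain $\Gamma_j$ from the last piece of width $u_j$ of the first ray, followed by the bounded edges. Reduce every steepness above $\sigma_{j-1}$ to $\sigma_{j-1}$, keeping the widths. Concatenate $\Gamma_N,\dots,\Gamma_0$ from left to right. The resulting chain is concave, and adding $-\mathbb R^2_+$ to it gives a template $P$.

Each $\sigma_j$ with $0\le j\le N$ occurs as a steepness on the boundary of $P$. So for each vertex $v$ of $P$ there is a $j$ such that all its normals $(\sigma,1)$ have $\sigma_j\le\sigma\le\sigma_{j-1}$. The vertex $v$ then corresponds to a vertex $v'$ of $P_j$. When $v'$ is translated to $v$, the chain $\Gamma_j$ lies on or above the boundary of $P_j$. Hence $v'+d\in P_j$ and $d_x\ge-u_j$ imply $v+d\in P$. Consequently

$$|\{e\in Z_P(v):x(e)\le u_j\}|\le r+\kappa.\tag{6}$$

Let $z$ be the left end of $\Gamma_0$. The chain extends at most $7u_0=14x^*/\kappa$ to the right of $z$. By (5) it extends at most $\sum_{j\ge1}7u_j\sigma_{j-1}\le28y^*/\kappa$ above $z$.

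*The two bases.* Let $\mathbb B$ be the ball centred at $0$ whose radius is the smallest cost entry divided by $\kappa$. Translate $R=2P+\mathbb B$ so that $2z$ moves to $(x^*,y^*)$. The translate contains $c(B^*)$, and all its points are at most $(1+57/\kappa)(x^*,y^*)$.

Lower this set vertically as far as possible while it still contains the cost vector of some basis $B$. Its interior then contains no cost vector of a basis. Hence $B$ is weakly efficient, and $c(B)\le(1+\varepsilon)(x^*,y^*)$.

Apply Lemma 2 at the point of $R$ corresponding to $c(B)$. This gives a normal $\lambda\ge0$, a vertex $v$, and the index $j$ of that vertex. By the remarks after (5), some minimizer $A$ of $\lambda\cdot c$ has $x(A)\le X_j$. Also $x(B)\le2x^*\le X_j$. So each of $A$ and $B$ has at most $\kappa$ elements with $x(e)>u_j$.

Both bases satisfy (1), so all but two elements of $A\cup B$ lie in $Z_P(v)$. By (6),

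$$|B\setminus A|\le3\kappa+2\le176/\varepsilon.\qquad\square$$

### 2.4 An Algorithm that Returns Only Efficient Solutions

Theorem 2 gives a short list of candidates but does not say which of them are efficient. The template identifies enough of them.

**Theorem 3** *Let $M$ be given by an independence oracle, with two nonnegative integer criteria, and let $0<\varepsilon\le1$. A deterministic algorithm computes a set of efficient bases that contains a $(1+\varepsilon)$-approximation of every basis. Its running time is $m^{O(1/\varepsilon)}$ times a polynomial in $1/\varepsilon$ and the encoding length of the costs.*

**Proof:**
We may assume that $1/\varepsilon$ is an integer. Let $C$ be the sum of all cost entries, and take the least integer $U>2(C+m^4)/\varepsilon$. Put

$$\tilde c_q=U^2c_q+U(c_1+c_2)+\pi_q,\qquad\pi(e)\in\{1,\dots,m^3\}^2.$$

Choose the vectors $\pi(e)$ one at a time. Each new point $\tilde c(e)$ must avoid the earlier points, and the lines through an earlier point that are parallel to an earlier difference. There are fewer than $m^3$ such points and lines, so a choice exists. The resulting costs are standard.

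If $B'$ dominates $B$ for $c$, then it is strictly better in both criteria for $\tilde c$. So weak efficiency for $\tilde c$ implies efficiency for $c$. Moreover, $\tilde c(B)\le(1+\varepsilon)\tilde c(B^*)$ implies $c_q(B)<(1+\varepsilon)c_q(B^*)+\varepsilon$. Both sides are multiples of $\varepsilon$, so $c_q(B)\le(1+\varepsilon)c_q(B^*)$. It therefore suffices to find weakly efficient bases for standard costs.

The minimizers of all nonzero weighted sums are greedy bases for $O(m^2)$ orders of $E$. List them, and compute $g$ from them. Also list all bases within $528/\varepsilon$ exchanges of them.

Let $x^*$ run through a geometric sequence with ratio $1+\varepsilon/3$, starting at the least first cost of a basis and ending above $x(E)$. For each $x^*$, construct $R$ as in the proof of Theorem 2, with $\varepsilon/3$ in place of $\varepsilon$. Neither $R$ nor its horizontal position depends on $y^*$.

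Output a listed basis that stays longest in $R$ as $R$ is lowered. The heights to be compared have the form $a+\sqrt b$, with rationals $a,b$ of polynomial size, so they can be compared exactly.

The proof of Theorem 2 shows that a basis staying longest among *all* bases is in the list. The output basis therefore also stays longest among all bases, and is weakly efficient. For a given $B^*$, take the first $x^*\ge x(B^*)$ and $y^*=y(B^*)$. The corresponding output approximates $B^*$ with factor $(1+\varepsilon/3)^2\le1+\varepsilon$. □

### 2.5 Generalization to More Criteria

In higher dimensions we construct the template on a lattice. Write $|z|=\sum_qz_q$ for $z\ge0$, and let $\mathbf 1$ be the all-ones vector.

**Lemma 4** *Let the costs be standard, and let $\kappa=|c(B^*)|$ for some basis $B^*$. There is a template $P$ with $-2\cdot\mathbf 1\in P\subseteq-\mathbb R^Q_+$ such that every vertex $v$ satisfies*

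$$\sum_{e\in Z_P(v)}\exp(-|c(e)|)\le r+\kappa.$$

**Proof:**
Choose $n$ so that the lattice $\mathbb L=\frac1n\mathbb Z^Q$ contains all $c(e)$. Put $\mathbb O=\mathbb L\cap(-\mathbb R^Q_+)$. Let $w(z)=\exp(\sum_qz_q)$ and $w(D)=\sum_{z\in D}w(z)$.

Let $\mathcal D$ be the family of sets $D\subseteq\mathbb O$ with $D+\mathbb O\subseteq D$ and $D=\mathbb L\cap\operatorname{conv}D$. Define

$$J(D)=\sum_{z\in\mathbb L}w(z)\operatorname{rank}\{e:z+c(e)\in D\}-(r+\kappa)\,w(D).$$

By Carathéodory's theorem, $\mathcal D$ is closed in the compact space $\{0,1\}^{\mathbb O}$. The functional $J$ is continuous, because $w(\mathbb O)<\infty$ and changing $D$ on a set $F$ changes $J$ by at most $(m+r+\kappa)w(F)$. Let $D$ minimize $J$ on $\mathcal D$.

Since $z+c(e)\in\mathbb O$ implies $z\in\mathbb O$, we have $J(D)\le J(\mathbb O)\le-\kappa w(\mathbb O)$. On the other hand, the rank of a set is at least the size of its intersection with $B^*$. This gives

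$$J(D)\ge\Bigl(\sum_{e\in B^*}\exp(-|c(e)|)-r-\kappa\Bigr)w(D)\ge-2\kappa\,w(D).$$

Hence $w(D)\ge w(\mathbb O)/2$.

By Dickson's lemma $D$ has finitely many maximal points, so $P=\operatorname{conv}D$ is a template. The $w$-average of $-z_q$ over $\mathbb O$ is $\frac1n(e^{1/n}-1)^{-1}\le1$. Its average over $D$ is therefore at most $2$. The $w$-barycentre of $D$ lies in $P$, and hence so does $-2\cdot\mathbf 1$.

For a vertex $v$ of $P$ we have $D\setminus\{v\}\in\mathcal D$. Deleting $v$ affects only the rank terms with $z=v-c(e)$, and these points are distinct. The rank at $v-c(e)$ drops exactly when $e\in Z_P(v)$. Thus

$$0\ge J(D)-J(D\setminus\{v\})=w(v)\Bigl(\sum_{e\in Z_P(v)}\exp(-|c(e)|)-r-\kappa\Bigr).\qquad\square$$

**Theorem 4** *Let $Q\ge2$, let the costs be nonnegative and let $0<\varepsilon\le1$. Every basis is $(1+\varepsilon)$-approximated by an efficient basis within $O(Q^8\varepsilon^{-1}\log(2/\varepsilon))$ exchanges of an extremal basis.*

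**Proof:**
We again verify the hypothesis of Lemma 1. We may assume that $\varepsilon$ is rational and, after scaling the criteria, that $c(B^*)=\mathbf 1$.

*Choice of units.* Put $\Lambda=\lceil\ln(2/\varepsilon)\rceil$ and $\psi(u)=\varepsilon/u+\Lambda^{-1}\ln(2/u)$. Among the bases with $c(B)<(1+\varepsilon)\mathbf 1$, let $B^\circ$ minimize the barrier function

$$\Psi(B)=\sum_q\psi(1+\varepsilon-c_q(B)).$$

Put $u_q=1+\varepsilon-c_q(B^\circ)$ and $\mu_q=-\psi'(u_q)$. Since $\Psi(B^*)\le2Q$, we have $\sum_q\varepsilon/u_q\le2Q$. Direct calculation gives

$$\sum_q\mu_q\le5Q^2/\varepsilon,\qquad\mu_qu_q\ge1/\Lambda,\qquad\psi''(t)\le16\mu_q/u_q\quad\text{for }t\ge u_q/2.$$

Let $L=Q(2Q+3)$ and $G=8QL^2\Lambda$. For $-L\le t\le L$, the number $t/(G\mu_q)$ has absolute value at most $u_qL\Lambda/G\le u_q/2$. Taylor's formula then yields

$$G\bigl(\psi(u_q-t/(G\mu_q))-\psi(u_q)\bigr)\le t+1/Q.\tag{7}$$

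Define $\xi_q(B)=G\mu_q(c_q(B)-c_q(B^\circ))$, and let $\mathcal F$ be the set of bases with $\xi(B)\le(2Q+3)\mathbf 1$. Every $B\in\mathcal F$ has $c(B)<(1+\varepsilon)\mathbf 1$. By (7), the monotonicity of $\psi$ and the choice of $B^\circ$, it satisfies $\sum_q\max(\xi_q(B),-L)\ge-1$. No term of this sum equals $-L$, since the others total at most $L-2Q-3$. Hence

$$\sum_q\xi_q(B)\ge-1\qquad\text{for all }B\in\mathcal F.\tag{8}$$

*The basis $B$.* Put $s=\sum_qG\mu_qc_q$ and $c'_q=G\mu_qc_q+s$. The costs $c'$ are standard, and $|c'|=(Q+1)s$. Apply Lemma 4 to $c'$, with

$$\kappa=|c'(B^*)|\le5Q^2(Q+1)G/\varepsilon=O(Q^8\Lambda/\varepsilon).$$

Let $R=QP+\mathbb B$, where $\mathbb B$ has centre $-\frac12\mathbf 1$ and radius $\frac12$. Then $-(2Q+1)\mathbf 1\in R\subseteq-\mathbb R^Q_+$. Put

$$R_h=R+c'(B^\circ)+(2Q+1-h)\mathbf 1.$$

The set $R_0$ contains $c'(B^\circ)$. Take the largest $h\ge0$ for which $R_h$ contains $c'(B)$ for some $B\in\mathcal F$. Then no member of $\mathcal F$ has its cost vector in $\operatorname{int}R_h$. A basis strictly better than $B$ in every criterion of $c$ would be such a member. So $B$ is weakly efficient for $c$.

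Consider a basis $B'=B-e+f$ with $|c'(e)|<1$ and $c'(B')\in R_h$. By (8), $\sum_j\xi_j(B')\ge-2$. Membership in $R_h$ gives $\xi_q(B')+\sum_j\xi_j(B')\le2Q+1$ for every $q$. Hence $B'\in\mathcal F$, and so $c'(B')\notin\operatorname{int}R_h$. Thus (1) holds, for the costs $c'$, for all $e\in B$ with $|c'(e)|<1$.

*The basis $A$.* Let $\lambda\ge0$ be the normal of $R_h$ at $c'(B)$, scaled so that $|\lambda|=1$. Let $A$ minimize $\lambda\cdot c'$, which is a positive combination of the original criteria. Since $s\le\lambda\cdot c'\le2s$, comparison with $B^*$ gives $|c'(A)|\le2\kappa$. Also $|c'(B)|\le2\kappa$, because $c(B)\le2c(B^*)$.

By Lemma 2, the set $Z_P(v)$ contains every untied $e\in A\cup B$ with $|c'(e)|<1$. Using $\exp(-t)\ge1-t$ in Lemma 4, we obtain

$$r+\kappa\ge\sum_{e\in A\cup B}\bigl(1-|c'(e)|\bigr)-(2Q-2).$$

Therefore $|B\setminus A|\le5\kappa+2Q-2$. □

## 3 Conclusions and Future Research

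For nonnegative costs, the experimental conclusion of [4] has a precise worst-case form. No fixed exchange size makes the component of the extremal trees an arbitrarily good approximation. Its worst relative error is $\Theta(1/k)$ for two criteria. For each fixed $Q\ge3$ it lies between $\Omega(1/k)$ and $O(\log k/k)$.

Three questions remain open.

1. The constants in Theorems 1 and 2 are far apart, and we have not determined the exact factor for single exchanges.
2. For $Q\ge3$ we do not know whether the logarithm in Theorem 4 is needed. Nor do we know whether Theorem 3 extends to this case, since the proof of Lemma 4 gives no polynomial-time construction.
3. Example 1 is also an instance of the shortest path problem, with distance measured by the number of bundles changed. Our upper bounds rely on matroid structure, and we do not know whether they hold for paths.
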